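# CONVEX PIECEWISE LINEAR-QUADRATIC FUNCTIONS THAT CANNOT BE BUILT FROM CONVEX SPLINES IN FEWER VARIABLES

Claude

*Autonomous unpublished manuscript*

#### Abstract

For each $n\ge 3$ an explicit convex piecewise linear-quadratic function of $n$ variables is constructed. It is not the attained optimal value of any linearly constrained program whose objective is a finite sum of convex splines, on polyhedral pieces, in fewer than $n$ variables each. Any number of auxiliary variables is allowed, and the parameters may enter either through the right-hand sides or, dually, through the linear part of the objective. It is also shown that no countable list of convex piecewise linear-quadratic terms yields all such functions of three variables. A consequence for elastic structures is noted.

**1. Introduction.** Dorn [1] showed that a convex quadratic program has a dual of the same kind. After a change of coordinates, both programs are assembled from convex functions of *one* variable: squares, linear functions and sign constraints. His theorem remains valid for every convex piecewise linear-quadratic (PLQ) objective [2]; the structure of such functions is described in [3]. One may therefore hope that the normal form extends along with the theorem, so that PLQ terms in some bounded number of variables would suffice for all PLQ programs. Programs assembled from small terms are studied in [4, 5], and a calculus of PLQ penalties in Dorn's dual form is developed in [6].

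Sec. 5 shows that the normal form does not extend. For every $n\ge3$ there is a convex PLQ function of $n$ variables for which every exact formulation by convex PLQ terms, in the primal or the dual form of Sec. 3, contains a non-smooth term in at least $n$ variables. The bound is best possible, since the function may serve as its own single term. It persists for piecewise polynomial terms of any degree, provided that the pieces are polyhedra and the optimum is attained. Sec. 6 excludes countable lists of PLQ terms, however many variables their members have.

The writer knows of no earlier result that excludes terms in two variables, or in any larger fixed number. Cui, Chang, Hong and Pang [7] express every PLQ function by elementary ones, but their formula comes from a difference-of-convex decomposition and is not a convex program. Griewank and Toint [8] found convex partially separable functions without a convex decomposition; there the element subspaces are prescribed and auxiliary variables are absent. The closest lower bounds are those of Fawzi [9] and Averkov [10] on the block size of semidefinite formulations. They do not apply here, because the functions below have second-order cone formulations (Sec. 7). The question is an analogue of Hilbert's thirteenth problem [11], with minimization in place of superposition.

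The proof borrows the ideas of holonomy and of growth of leaves from the theory of foliations [12]. It also uses Dorn's device of replacing the objective by its tangent at a solution.

**2. Notation.** Transposition is marked by a prime, $|x|$ is the Euclidean length, and $e_1$ is the first unit vector. Convex functions equal $+\infty$ outside their domains.

A *convex spline* is a convex function whose domain is a non-empty finite union of polyhedra, and which agrees on each polyhedron with a semialgebraic $C^2$ function defined in a neighborhood of it. Polynomials are the main instance. If these functions are polynomials of degree at most two, the spline is PLQ. A spline is *smooth* if it is the restriction to its domain of a $C^1$ function.

A segment is *flat* for a function if the function is finite and affine on it. A *flat path* is a finite chain of flat segments.

Three facts on semialgebraic maps will be used [14, Chaps. 3, 6, 7].

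- (S1) A semialgebraic family of non-empty sets has a semialgebraic selection.
- (S2) A semialgebraic map on an open subset of $\mathbb R^m$ is $C^1$ outside a closed semialgebraic set of dimension less than $m$.
- (S3) The discrete fibers of a semialgebraic map are finite, and their cardinalities are bounded.

**3. Duality in piecewise linear-quadratic programming.** Let $g_1,\dots,g_J$ be convex splines, called the *terms*, and let $z\in\mathbb R^n$ be a parameter. Problem I is

$$\text{Minimize over } w:\qquad \Phi(z,w)=\sum_j g_j(A_jw+B_jz+c_j),\tag{3.1}$$

and Problem II is

$$\text{Maximize over } v:\qquad z'Dv-\Psi(v),\qquad \Psi(v)=\sum_j g_j(A_jv+c_j).\tag{3.2}$$

The matrices and vectors are real and of any size. Linear constraints and linear objectives are included as terms in one variable. Either problem *represents* a function $f$ on a polytope $\Omega$ if, for every $z\in\Omega$, it has an optimal solution and its value is $f(z)$.

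Dorn's primal and dual programs, with right-hand side affine in $z$, are cases of Problems I and II. More generally, if the terms of Problem I are PLQ, its dual is

$$\text{Maximize:}\quad \sum_j\big[v_j'(B_jz+c_j)-g_j^*(v_j)\big]\qquad\text{subject to}\qquad \sum_jA_j'v_j=0 .\tag{3.3}$$

Each conjugate $g_j^*$ is PLQ in as many variables as $g_j$. If either optimal value is finite, both are attained and they are equal [2, Theorems 11.14 and 11.42]. Thus, for each $d$, the programs with PLQ terms in at most $d$ variables form a class that is closed under duality and obeys this form of Dorn's theorem. Let $\mathcal P_d$ denote the set of functions represented by Problem I with such terms.

**4. A class of convex functions.** Put $m=n-2\ge1$. Affine functions $\ell_i(x)=a_i'x+\ell_i(0)$, $i=1,\dots,N$, are chosen on $\mathbb R^m$ as follows. For $m\ge2$, take $N=2m$ and

$$\ell_1=x_1,\qquad \ell_k=\tfrac35x_1+\tfrac45x_k\quad(2\le k\le m),\qquad \ell_{m+k}(x)=\ell_k(x-\tfrac14e_1)\quad(1\le k\le m).\tag{4.1}$$

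For $m=1$, take $N=4$ and

$$\ell_1=x,\qquad \ell_2=x-\tfrac18,\qquad \ell_3=x-\tfrac{\alpha}8,\qquad \ell_4=x-\tfrac{\beta}8,\tag{4.2}$$

where $0<\alpha,\beta<1$ and $1,\alpha,\beta$ are linearly independent over the rationals.

In both cases $|a_i|=1$ and $|\ell_i(0)|\le\frac14$. The polytope $X=\{x:|\ell_i(x)|\le1\text{ for all }i\}$ therefore contains the open ball $O=\{|x|<\frac34\}$. For $z=(x,s,t)$ in

$$\Omega=X\times[0,2N]\times[0,1]$$

define $\tau_i=\max(0,\,t-|s-2i|)$ and

$$f_n(x,s,t)=|x|^2+\sum_{i=1}^N\Big(\tau_i^2+2\tau_i|\ell_i(x)|+4|s-2i|\Big).\tag{4.3}$$

The data of $f_n$ are rational when $n\ge4$.

Let $r_ix=x-2\ell_i(x)a_i$ be the reflection in the hyperplane $\ell_i=0$, let $R_i$ be its linear part, and let $\Gamma$ be the group generated by the $r_i$. A *walk* is a finite sequence of points of $O$, each obtained from its predecessor by one of the $r_i$. Three lemmas precede the main theorem.

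**Lemma 1.** *The function $f_n$ is convex and PLQ. If $x$ and $r_ix$ lie in $O$, then $(x,0,0)$ and $(r_ix,0,0)$ are joined by a flat path for $f_n$ with $2i+2$ segments, whose vertices are semialgebraic functions of $x$.*

*Proof.* Fixing the signs of the affine expressions in (4.3) divides $\Omega$ into polytopes on which $f_n$ is quadratic. On a slab $k\le s\le k+1$, with $k$ an integer, at most one $\tau_i$ is not identically zero, and it is the positive part of an affine function. There

$$f_n=\big(|x|^2-\ell_i(x)^2\big)+\big(\tau_i+|\ell_i(x)|\big)^2+\text{an affine function}.\tag{4.4}$$

The first bracket is convex because $|a_i|=1$. The second term is the square of a non-negative convex function. So $f_n$ is convex on each slab.

By continuity, it remains only to examine a line crossing $s=k$ at a point where $0<t<1$ and no $\ell_i$ vanishes. If $k$ is odd, $f_n$ is a single quadratic near that point. If $k=2i$, it is a quadratic plus

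$$\big(4-2t-2|\ell_i(x)|\big)\,|s-2i| .$$

The coefficient is non-negative, so the slope along the line does not decrease at the crossing. Hence $f_n$ is convex.

The path first runs from $(x,0,0)$ to $(x,2i,0)$, with vertices at the even values of $s$. These segments are flat because every $\tau_j$ vanishes on them. It continues to

$$\big(x-\ell_i(x)a_i,\ 2i,\ |\ell_i(x)|\big).\tag{4.5}$$

On this segment $\tau_i+|\ell_i|$ is constant, and $|x|^2-\ell_i^2$ is affine since $x$ moves parallel to $a_i$. By (4.4) the segment is flat. The point (4.5) is unchanged when $x$ is replaced by $r_ix$, so the same construction in reverse completes the path. ∎

**Lemma 2.** *Let $|x|<\frac14$, and suppose that only the identity of $\Gamma$ fixes $x$.*

*(i) For every positive integer $L$, at least $L^2$ points are reached from $x$ by walks of at most $8L$ steps.*

*(ii) If $m\ge2$, then $r_1,\dots,r_m$ generate a dense subgroup of the isometries fixing $0$, and $r_{m+1},\dots,r_{2m}$ generate a dense subgroup of those fixing $\frac14e_1$. Any sequence of reflections taken from one of these two families gives a walk from $x$.*

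*Proof.* Let $m\ge2$. For $2\le k\le m$, the product $r_1r_k$ rotates the $(x_1,x_k)$-plane through $\pm2\theta$, where $\cos\theta=\frac35$. Since $2\cos\theta$ is not an algebraic integer, $\theta/\pi$ is irrational. The closure of the first group thus contains all rotations of these planes and, by conjugation, of all coordinate planes. It also contains a reflection, so it is the full orthogonal group. The second group is conjugate to the first by a translation.

The first family preserves the ball $|y|<\frac14$. The second preserves the ball $|y-\frac14e_1|<\frac12$, which contains the former ball and lies in $O$. This proves (ii).

Put $\rho=r_1r_2$ and $\sigma=r_{m+1}r_{m+2}$. Every power of $\sigma$ fixes $\frac14e_1$, and no non-zero power of $\rho$ does. The isometries $\sigma^\mu\rho^\nu$, $1\le\mu,\nu\le L$, are therefore distinct. They carry $x$ to $L^2$ distinct points by walks of at most $4L$ steps.

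Now let $m=1$. A shift by $\pm\frac14$, $\frac\alpha4$ or $\frac\beta4$ between two points of $(-\frac14,\frac14)$ is a walk of two steps. Make $\mu$ shifts by $\frac\alpha4$ and $\nu$ shifts by $\frac\beta4$, preceding each by a shift by $-\frac14$ whenever the current point is positive. The point stays in the interval. The end points for $1\le\mu,\nu\le L$ are distinct by the independence of $1,\alpha,\beta$, and at most $8L$ steps are used. ∎

The last lemma concerns an arbitrary convex spline $g$. Identify the affine hull of its domain with $\mathbb R^d$; this does not increase the number of variables. The full-dimensional pieces cover the domain. Cut them by all the hyperplanes that carry their facets, and call the resulting closed $d$-dimensional polyhedra *cells*. Two cells that meet do so in a common face, and a point in the relative interior of a facet lies in at most two cells.

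On a cell $P$ the spline agrees with a $C^2$ function $g_P$ whose Hessian is positive semi-definite throughout $P$. A *contact set* of $P$ is a non-empty set on which $\nabla g_P$ takes a given value, that is, $\{b\in P:\nabla g_P(b)=\xi\}$. Contact sets of different cells are regarded as different.

**Lemma 3.** *Two points $b,\bar b$ of a cell $P$ lie in the same contact set if and only if the segment between them is flat. In that case the whole segment lies in the contact set, and $\nabla^2g_P(b)(\bar b-b)=0$.*

*Proof.* If the gradients agree, the convex function $g$ has the same slope at both ends of the segment and is affine on it. Conversely, let the segment be flat and put $h=\bar b-b$. Then $h'\nabla^2g_P\,h=0$ along it. Semi-definiteness gives $\nabla^2g_P\,h=0$, so the gradient is constant along the segment. ∎

This is a form of Dorn's relation $Cx=Cu_0$; see also [13].

**5. A lower bound on the number of variables.**

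**Theorem 1.** *Let $n\ge3$, and let $f_n$ be represented by Problem I or by Problem II, with finitely many convex splines as terms. Then some term is not smooth and has at least $n$ variables.*

*Proof.* (A) *Flat paths pass to the terms.* By (S1), choose an optimal solution $w(z)$, or $v(z)$, semialgebraic in $z$. Let the segment from $z$ to $\bar z$ be flat for $f_n$.

In Problem I consider the segment from $(z,w(z))$ to $(\bar z,w(\bar z))$. On it $\Phi$ is convex and not less than $f_n$, with equality at the ends. Hence $\Phi$ is affine there.

In Problem II let $z_0$ be the midpoint of $z$ and $\bar z$. With $v$ fixed at $v(z_0)$, the objective is an affine minorant of $f_n$ that is exact at $z_0$. It is therefore exact on the whole flat segment, so $v(z_0)$ is optimal for both $z$ and $\bar z$. For a fixed parameter, $\Psi$ is affine on the convex set of optimal solutions. Hence the path through $v(z)$, $v(z_0)$, $v(\bar z)$ is flat for $\Psi$.

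If a sum of convex functions is affine on a segment, so is each summand. For a term $g$, let $\varphi(y)$ be its argument at the chosen solution for $z=(y,0,0)$. Lemma 1 now shows that, whenever $y$ and $r_iy$ lie in $O$, the points $\varphi(y)$ and $\varphi(r_iy)$ are joined by a flat path for $g$ that depends semialgebraically on $y$.

(B) *An invariant field of subspaces.* Order the cells of $g$, let $P(y)$ be the first cell containing $\varphi(y)$, and put

$$\psi(y)=\nabla g_{P(y)}(\varphi(y)).$$

Subdivide the path just found where it crosses the hyperplanes defining the cells, and insert segments of length zero as needed. This gives points and cells, all semialgebraic in $y$,

$$b_0(y)=\varphi(y),\ b_1(y),\ \dots,\ b_p(y)=\varphi(r_iy);\qquad P_1=P(y),\ P_2,\ \dots,\ P_p=P(r_iy),\tag{5.1}$$

such that the segment from $b_{k-1}$ to $b_k$ is flat and lies in $P_k$. The number $p$ can be taken independent of $y$ and $i$.

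By (S2) there is a closed semialgebraic set $Z$, of dimension less than $m$, outside which the following hold for every term and every $i$. The maps $\varphi$ and $b_k$ are $C^1$, the cells $P(y)$ and $P_k$ are locally constant, and the derivative $d\psi$ has locally constant rank. In particular, the subspace

$$K(y)=\ker d\psi(y)$$

varies continuously on $O\setminus Z$.

Let $y$ and $r_iy$ lie in $O\setminus Z$. By Lemma 3, in a neighborhood of $y$ one may define

$$\psi_k=\nabla g_{P_k}(b_{k-1})=\nabla g_{P_k}(b_k).\tag{5.2}$$

Fix $k<p$ and $h\in\mathbb R^m$, and put $\eta=db_k(y)h$. Semi-definiteness gives

$$d\psi_k\,h=0\iff \eta'\nabla^2g_{P_k}(b_k)\eta=0,\qquad d\psi_{k+1}\,h=0\iff \eta'\nabla^2g_{P_{k+1}}(b_k)\eta=0.\tag{5.3}$$

Near $y$ the point $b_k$ stays in $P_k\cap P_{k+1}$, so $\eta$ is parallel to this face. The functions $g_{P_k}$ and $g_{P_{k+1}}$ agree on the face, and hence so do their second derivatives along it. The two conditions in (5.3) are therefore equivalent, and all the $d\psi_k(y)$ have the same kernel. Since $\psi_1=\psi$ and $\psi_p=\psi\circ r_i$,

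$$K(r_iy)=R_iK(y).\tag{5.4}$$

Now fix $x$ with $|x|<\frac14$ such that $\gamma x\notin Z$ for all $\gamma\in\Gamma$, and such that only the identity fixes $x$. If $m\ge2$, require also that $x$ and $x-\frac14e_1$ be neither parallel nor perpendicular. Since $\Gamma$ is countable, these conditions exclude only a set of measure zero.

(C) *Some term has $K(x)\ne\mathbb R^m$.* Suppose not. Then there is a ball $U$ about $x$ on which $P(y)$ and $\psi(y)$ are constant for every term. By Lemma 3, each term has the same tangent affine function, on its cell $P(x)$, at all the points $\varphi(y)$, $y\in U$.

Confine the argument of each term to that cell, and replace the term by this tangent. The result is a single linear program with parameter $z$. For $z=(y,0,0)$, $y\in U$, the chosen solution is feasible in it. At that solution the linear objective has the same value as the original one, and the same derivative in every feasible direction. The solution is therefore optimal for the linear program, as in part (A) of the proof in [1].

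The value of this linear program is piecewise affine in $z$ where it is finite. But $f_n(y,0,0)=|y|^2+\text{constant}$ on $U$, which is a contradiction. From now on $g$ is a term with $K(x)\ne\mathbb R^m$.

(D) *For this term $K(x)=0$.* This is immediate if $m=1$. Let $m\ge2$, and let $R$ be an orthogonal map fixing $x$. By Lemma 2(ii), $R$ is a limit of products $\gamma$ of $r_1,\dots,r_m$. By (5.4), $K(\gamma x)=\gamma K(x)$. Since $\gamma x\to x$ and $K$ is continuous at $x$, it follows that $K(x)=RK(x)$.

The only proper non-zero subspaces invariant under all such $R$ are the line through $x$ and its orthogonal complement. The second family of reflections gives the same conclusion with $x-\frac14e_1$ in place of $x$. By the choice of $x$ no subspace occurs in both lists. Hence $K(x)=0$.

(E) *The term is not smooth.* Call a point *reachable* if a walk leads to it from $x$. By (5.4), $K(y)=0$ at every reachable point. On the open semialgebraic set $\{y\in O\setminus Z:K(y)=0\}$ the map $\psi$ is an immersion, so its fibers there are discrete. By (S3) there is a number $M$ such that

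$$\psi\text{ takes each value at no more than }M\text{ reachable points.}\tag{5.5}$$

If $g$ were smooth, the gradients $\nabla g_P$ would agree wherever cells meet. By (5.2), $\psi$ would then be constant on the reachable points. There are infinitely many of these by Lemma 2(i), which contradicts (5.5).

(F) *The term has at least $m+2$ variables.* Suppose that $d\le m+1$. Form a graph whose vertices are the contact sets of $g$. For each step from a reachable point $y$ to $r_iy\in O$, the $k$th segment of (5.1) lies in a contact set $E_k$ of $P_k$. Join $E_k$ to $E_{k+1}$ whenever they differ. It will be shown that every vertex has at most two neighbors.

Let $E$, in the cell $P$, be joined in this way to $\bar E$, in the cell $Q$, at the point $b=b_k(y)$. Different contact sets of one cell are disjoint, so $P\ne Q$.

The kernels in (5.3) are zero. Thus $db_k(y)$ is injective, and $\nabla^2g_P(b)$ is positive definite on its range. That range is parallel to $P\cap Q$, whence

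$$m\le\dim(P\cap Q)\le d-1\le m .$$

It follows that $d=m+1$ and that $P\cap Q$ is a facet. By the inverse function theorem, $b$ lies in the relative interior of this facet. Hence $P$ and $b$ determine $Q$, and with it $\bar E$.

Moreover, $\nabla^2g_P(b)$ is positive definite on the directions of the facet. Its kernel is therefore zero or a line transverse to the facet. By Lemma 3, $E$ is a convex set of dimension at most one, and $b$ is an end point of it. Such a set has at most two end points. So $E$ has at most two neighbors.

In a graph with this property, at most $2q+1$ vertices lie within distance $q$ of a given one. Each step of a walk moves the contact set of $P(y)$ through $\varphi(y)$ a distance at most $p$, and this contact set determines $\psi(y)$. Lemma 2(i) and (5.5) now give

$$L^2\le M(16pL+1)$$

for every $L$, which is false. Therefore $d\ge m+2=n$. ∎

**Corollary.** *The inclusions $\mathcal P_2\subset\mathcal P_3\subset\mathcal P_4\subset\cdots$ are all strict.*

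Indeed, $f_n$ belongs to $\mathcal P_n$ and not to $\mathcal P_{n-1}$.

**6. Prescribed lists of terms.** Theorem 1 leaves open whether the functions of a fixed number of variables can all be obtained from a few universal terms in more variables. For PLQ terms this fails as well. Say that a PLQ function is *defined over* a subfield $\mathbb F$ of $\mathbb R$ if its polyhedra and its quadratics have coefficients in $\mathbb F$.

**Theorem 2.** *Let $f_3$ be formed from (4.2). Suppose that it is represented by Problem I, each term being a positive multiple of a convex PLQ function defined over $\mathbb F$. The terms may have any number of variables, and $A_j$, $B_j$, $c_j$ may have arbitrary real entries. Then $\alpha\in\mathbb F$.*

*Consequently, no countable list of convex PLQ terms, with their positive multiples, represents all convex PLQ functions on polytopes in $\mathbb R^3$ by Problem I.*

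*Proof.* (A) By the duality of Sec. 3, $w$ is optimal exactly when there are subgradients $v_j\in\partial g_j(A_jw+B_jz+c_j)$ with $\sum A_j'v_j=0$. The graph of each $\partial g_j$ is a finite union of polyhedra [2, Proposition 12.30]. The same is therefore true of the set of optimal pairs $(z,w)$, and $w(z)$ may be chosen piecewise affine, though perhaps not continuous.

Carry out parts (A) to (C) of the preceding proof with this choice, enlarging $Z$ so that every $\varphi$ is locally affine outside it. They give a point $x$, a term $g$ with $d\psi(x)\ne0$, and an interval $U\subset(-\frac14,\frac14)$ about $x$ on which $\varphi$ is affine and $P(y)=P$ is constant. After rescaling $g$ and choosing coordinates over $\mathbb F$ on the affine hull of its domain, its cells $Q$ and its constant Hessians $C_Q$ are defined over $\mathbb F$.

(B) Let $\pi_Q$ be the projection onto $Y_Q=\mathbb R^d/\ker C_Q$, and give $Y_Q$ the inner product induced by $C_Q$. If two cells $Q_1,Q_2$ meet, their quadratic forms agree along the common face. Hence the rule

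$$\pi_{Q_1}b\longmapsto\pi_{Q_2}b,\qquad b\text{ in the affine hull of }Q_1\cap Q_2,\tag{6.1}$$

is a well-defined isometry between affine subspaces, and it is defined over $\mathbb F$. By Lemma 3, $\pi_Q$ is constant on each flat segment in $Q$.

On $U$ put $\chi=\pi_P\varphi$. Then $\chi(x+h)=\chi(x)+hu$, where $u\ne0$ because $d\psi(x)\ne0$. Consider a walk from $x$ to $x+\delta\in U$ whose reflections compose to the shift by $\delta$. Composing the maps (6.1) along the corresponding paths (5.1) gives an isometry $T$ of an affine subspace $W\subset Y_P$ into $Y_P$. Both $T$ and $W$ are defined over $\mathbb F$, and

$$T\chi(x+h)=\chi(x+\delta+h)\qquad\text{for small }h.$$

The linear part $T_0$ thus fixes $u$. Let $V$ be the space of vectors fixed by $T_0$, and let $\Pi$ be the orthogonal projection onto $V$. These too are defined over $\mathbb F$. If $\eta$ is parallel to $W$ and $\zeta\in V$, then

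$$\langle T_0\eta-\eta,\zeta\rangle=\langle T_0\eta,T_0\zeta\rangle-\langle\eta,\zeta\rangle=0 .$$

So $\Pi(Tb-b)$ is the same for all $b\in W$. At $b=\chi(x)$ it equals $\delta u$. Evaluating it at a point of $W$ with coordinates in $\mathbb F$ shows that $\delta u$ has coordinates in $\mathbb F$. The ratio of any two non-zero shifts $\delta$ of this kind therefore lies in $\mathbb F$.

(C) Every number $\delta=(\mu\alpha-k)/4$, with $\mu\ge0$ and $k$ integers and $x+\delta\in U$, is such a shift. It is obtained by the procedure of Lemma 2, followed by at most one shift by $\pm\frac14$. These numbers are dense near $0$, so two non-zero ones come from non-proportional pairs $(\mu_1,k_1)$ and $(\mu_2,k_2)$. Then

$$\frac{\mu_1\alpha-k_1}{\mu_2\alpha-k_2}\in\mathbb F,$$

and solving for $\alpha$ gives $\alpha\in\mathbb F$.

Finally, the coefficients of a countable list generate a countable field, and $\alpha$ may be chosen outside it. ∎

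**7. Other classes of terms.** The requirement that a term be $C^2$ on each closed piece cannot be omitted from Theorem 1. This follows from the known disjunctive formulation [15]. Let $f$ be convex on a polytope and equal to $|H_kz|^2+p_k'z+q_k$ on polytopes $Q_k$ that cover it. Then $f(z)$ is the value of

$$\text{Minimize:}\qquad\sum_k\Big(\frac{|H_kz_k|^2}{\lambda_k}+p_k'z_k+q_k\lambda_k\Big)$$

subject to

$$\sum_kz_k=z,\qquad\sum_k\lambda_k=1,\qquad\lambda_k\ge0,\qquad z_k\in\lambda_kQ_k,$$

with $0/0$ read as $0$. For the objective is $\sum\lambda_kf(z_k/\lambda_k)$, summed over $\lambda_k>0$. This is at least $f(z)$, with equality when one $\lambda_k$ is $1$.

The constraints are linear, and the non-linear part of the objective is a sum of terms $u^2/\lambda$ in *two* variables. Since the $Q_k$ are bounded, each such term may be confined to a wedge $|u|\le c\lambda$. There it is convex, semialgebraic and Lipschitz continuous, and it fails to be a spline only at the apex. Admitting this one singular point lowers the number of variables needed for $f_n$ from $n$ to at most two.

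**8. An application to elastic structures.** Consider a structure of finitely many elements under small displacements. Let the strain components of each element be linear in the nodal displacements, and let its stored energy be a convex spline in those components. This covers piecewise linear and piecewise polynomial hyperelastic laws with convex energy and polyhedral regimes. Rigid links and frictionless stops are linear constraints.

If $n$ displacements $z$ are prescribed, the principle of minimum potential energy is an instance of Problem I, with one term for each element. A bar of the truss treated in [1] has one strain component. A plane element of constant strain has three, and a solid element of constant strain has six.

By Theorem 1, no finite assembly of bars and such plane elements has equilibrium energy $f_4$ throughout its domain. When such solid elements are admitted as well, no assembly has equilibrium energy $f_7$. These conclusions hold for every mesh and every assignment of materials of the stated kind.
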